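# A SHORT PROOF OF LOCAL CONVEX CONJUGACY AND FENCHEL DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas (1978) defined a local conjugate for a $C^2$ function on a manifold given by $C^2$ equality constraints. He assumed that the constraint gradients are independent and that a Lagrangian Hessian is positive definite on the tangent space. He showed that the conjugate is convex and $C^2$, computed its derivatives, and recovered the function locally on the manifold by a second conjugation. We give a shorter proof under the same assumptions. One differentiation along a path of stationary points yields a Fenchel–Young inequality, from which convexity, the gradient formula and the recovery of the function follow at once. The same inequality gives his local Fenchel duality theorems at a stationary point of a sum whose two terms each satisfy these assumptions.

## INTRODUCTION

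Much of the theory of conjugate functions rests on the Fenchel–Young inequality

$$y'x\le f(x)+\phi(y).$$

Suppose that a family of pairs $(x,y)$ achieves equality. Then the inequality, read with $y$ fixed, expresses $\phi$ as a maximum of affine functions. Read with $x$ fixed, it recovers $f$ from $\phi$. For the ordinary conjugate the inequality holds by definition. The local conjugate of Bertsekas (1978), which he applied to multiplier methods (Bertsekas, 1979), is instead the value of $y'x-f(x)$ along a branch $x(y)$ of constrained stationary points. For this conjugate the inequality needs proof.

The original proof of the main theorem (Bertsekas, 1978, Proposition 2) reaches convexity through second derivatives. It identifies $x(y)$ as a local maximum by the second order sufficiency theorem, differentiates $\phi$, and solves for the Jacobians of the multiplier and of $x(y)$. It then determines the sign of $\nabla^2\phi$ by making the Lagrangian Hessian positive definite, using the lemma of Finsler (1937) and Debreu (1952).

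A later route passes through tilt stability (Poliquin and Rockafellar, 1998; Drusvyatskiy and Lewis, 2013). There the localized conjugate is convex by definition, and it is differentiable once tilt stability is known (see Benko and Rockafellar, 2026, Theorem 2.3). The work then lies in establishing tilt stability, for instance by the second order calculus of Mordukhovich and Rockafellar (2012), or by an augmented Lagrangian and Finsler's lemma again.

In this paper we prove the inequality first, by a one-line computation. As the parameter moves along a segment from $w$ to $y$, the corresponding stationary point moves uphill for the function $y'x-f(x)$. Beyond elementary calculus and linear algebra, only the inverse function theorem is needed. We use neither Finsler's lemma nor any necessary or sufficient optimality theorem, and the local maximality of $x(y)$ becomes a consequence. The Hessian formula is obtained by elimination in a linear system and is used for nothing else.

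The theorems are due to Bertsekas, and our contribution is the proof. Its ingredients have precedents. The construction of $x(y)$ and identity (4) below are classical in sensitivity analysis (Samuelson, 1947; Fiacco, 1976). Legendre transforms defined by stationarity were studied by Ekeland (1977). Passing from a differential condition to optimality along a path of parameters is a standard device in mechanism design (see Rochet, 1987), and it resembles the Weierstrass method of fields of extremals. The passage from an affine minorant to the gradient is standard convex analysis. We know of no earlier proof of Bertsekas' theorem along these lines.

Vectors are columns, a prime is a transpose, and $S(x;\delta)$ is the open Euclidean ball with center $x$ and radius $\delta$. For $h:R^n\to R^m$, the columns of the $n\times m$ matrix $\nabla h(x)$ are the gradients of the components $h_i$. We allow $m=0$, which is the unconstrained case. We use the inverse function theorem in its usual form: a $C^1$ map with nonsingular Jacobian at a point sends some neighborhood of that point one-to-one onto an open set, and the inverse is $C^1$.

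## 2. THE LOCAL CONJUGATE AND ITS PROPERTIES

Let $f:R^n\to R$, $h:R^n\to R^m$, and $M=\{x\mid h(x)=0\}$. At a pair $(x,\lambda)\in R^n\times R^m$ we write

$$N=\nabla h(x),\qquad L=\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2h_i(x).$$

**Definition 1:** The pair $(x,\lambda)$ is *regular* if $f$ and $h$ are $C^2$ near $x$, the columns of $N$ are linearly independent, and

$$z'Lz>0\qquad\text{whenever } z\ne0,\ N'z=0.\tag{1}$$

The function $f$ is *$h$-locally convex* at $\bar x\in M$ if $(\bar x,\bar\lambda)$ is regular for some $\bar\lambda$.

Regular pairs form an open set. Indeed, the conditions on $N$ and $L$ say that the continuous functions $|N\mu|$ and $\max\{z'Lz,\,|N'z|\}$ are positive on the compact sets $|\mu|=1$ and $|z|=1$, respectively.

Consider the stationarity equations

$$\nabla f(x)+\nabla h(x)\lambda=y,\qquad h(x)=0,\tag{2}$$

and their linearization

$$Lz+N\mu=v,\qquad N'z=0.\tag{3}$$

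Multiplying the first equation in (3) by $z'$ gives

$$v'z=z'Lz.\tag{4}$$

At a regular pair, $v=0$ therefore forces $z=0$, and then $\mu=0$. In other words, the left side of (2) has a nonsingular Jacobian with respect to $(x,\lambda)$.

Fix a regular pair $(\bar x,\bar\lambda)$ with $\bar x\in M$, and put $\bar y=\nabla f(\bar x)+\nabla h(\bar x)\bar\lambda$. By the inverse function theorem there is a ball $Y=S(\bar y;\varepsilon)$ on which (2) has a $C^1$ solution $(x(y),\lambda(y))$ that consists of regular pairs and equals $(\bar x,\bar\lambda)$ at $\bar y$. From now on $Y$ is any ball with this property, such as the one used by Bertsekas, and it will not be shrunk. The *$h$-local conjugate* of $f$ at $(\bar x,\bar\lambda)$ is

$$\phi(y)=y'x(y)-f[x(y)],\qquad y\in Y.\tag{5}$$

The points $x(w)$ fill a neighborhood of $\bar x$ in $M$. That is, for some $\delta>0$,

$$M\cap S(\bar x;\delta)\subset\{x(w)\mid w\in Y\}.\tag{6}$$

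To see this, take $x\in M$ near $\bar x$ and set $w=\nabla f(x)+\nabla h(x)\bar\lambda$, which is near $\bar y$. Both $(x,\bar\lambda)$ and $(x(w),\lambda(w))$ solve (2) with $w$ in place of $y$. Both lie near $(\bar x,\bar\lambda)$, where the left side of (2) is one-to-one, so they coincide.

**Example 1** (Bertsekas, 1978, Example 2): Let $f=0$ and $h(x)=\frac13x_1^3-x_2$. For $y_1>0>y_2$ we have $x(y)=(s,\frac13s^3)'$ with $s=(-y_1/y_2)^{1/2}$, and $\phi(y)=\frac23y_1s$. The supremum of $y'x$ over all of $M$ is $+\infty$, so the Fenchel–Young inequality can hold only on part of $M$.

The next lemma shows that the inequality holds on the part swept out by the stationary points.

**Lemma 1:** For all $y,w\in Y$,

$$y'x(w)\le f[x(w)]+\phi(y),\tag{7}$$

with equality when $y=w$.

**Proof:** Put $v=y-w$, and let $(x_t,\lambda_t)$ be our solution of (2) at the parameter $w+tv\in Y$, for $0\le t\le1$. Differentiation in $t$ shows that $(\dot x_t,\dot\lambda_t)$ solves (3), with $L$ and $N$ evaluated at $(x_t,\lambda_t)$. Also $y-\nabla f(x_t)=(1-t)v+N\lambda_t$ by (2). Since $N'\dot x_t=0$, relations (4) and (1) give

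$$\frac{d}{dt}\,[\,y'x_t-f(x_t)\,]=(1-t)\,v'\dot x_t=(1-t)\,\dot x_t'L\dot x_t\ge0.\tag{8}$$

Comparing $t=0$ with $t=1$ yields (7). Equality for $y=w$ is the definition (5). Q.E.D.

We can now prove the main theorem. It is Proposition 2 of Bertsekas (1978), and its case $m=0$ is his Proposition 1.

**Proposition 1:** Let $(\bar x,\bar\lambda)$ be a regular pair with $h(\bar x)=0$, and let $\phi$ be the $h$-local conjugate (5) on $Y$.

1) The function $\phi$ is convex and $C^2$ on $Y$, with $\nabla\phi(y)=x(y)$. Given $y\in Y$, evaluate $L$ and $N$ at $(x(y),\lambda(y))$, and let $A$ be any invertible matrix such that $Az=Lz$ whenever $N'z=0$. Then $N'A^{-1}N$ is invertible, and

$$\nabla^2\phi(y)=A^{-1}-A^{-1}N\,(N'A^{-1}N)^{-1}N'A^{-1}.\tag{9}$$

2) The function

$$\tilde f(x)=\sup_{y\in Y}\{x'y-\phi(y)\}$$

is finite on $R^n$, and there is a $\delta>0$ such that $\tilde f=f$ on $M\cap S(\bar x;\delta)$.

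**Proof:** 1) By Lemma 1, the affine function $y\mapsto y'x(w)-f[x(w)]$ lies below $\phi$ and touches it at $w$. Thus $\phi$ is a maximum of affine functions, and so is convex. It is $C^1$ by (5), so the touching gives $\nabla\phi(w)=x(w)$. Hence $\phi$ is $C^2$.

The vector $z=\nabla^2\phi(y)v$ is the derivative of $x(\cdot)$ at $y$ in the direction $v$, so it solves (3) together with some $\mu$. Replacing $L$ by $A$ does not change the solutions of (3). That system is therefore equivalent to

$$z=A^{-1}(v-N\mu),\qquad (N'A^{-1}N)\,\mu=N'A^{-1}v.$$

For $v=0$ it has only the zero solution, so $N'A^{-1}N$ is invertible. Eliminating $\mu$ gives (9).

2) By Lemma 1, $x(w)'y-\phi(y)\le f[x(w)]$ for all $y\in Y$, with equality at $y=w$. Hence $\tilde f[x(w)]=f[x(w)]$, and (6) gives $\tilde f=f$ on $M\cap S(\bar x;\delta)$. Finally, $\tilde f$ is finite because $Y$ is bounded and $\phi$ has an affine minorant. Q.E.D.

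The proof is now complete. We add two remarks that account for the other assertions surrounding the original statement.

**Remark 1:** A symmetric matrix $A$ as in part 1) always exists. One may take $A=L$ if $L$ is invertible, and in any case $A=L+s^{-1}NN'$ for small $s>0$. Indeed, for the latter choice, $Az=0$ and $\mu=s^{-1}N'z$ give

$$Lz+N\mu=0,\qquad N'z-s\mu=0.$$

This square system is nonsingular for $s=0$, hence for small $s$, and so $z=0$.

**Remark 2:** Bertsekas describes $x(y)$ as the unique local maximum near $\bar x$ of $y'x-f(x)$ over $M$. This also follows from (8).

The argument for (6), applied at $(x(y),\lambda(y))$, shows that every point of $M$ near $x(y)$ has the form $x(w)$. So $x(y)$ is a local maximum by (7).

Now suppose $x(w)\ne x(y)$, and let $a<1$ be the last time at which the path $x_t$ of Lemma 1 equals $x(w)$. For $a<b\le 1$ the path is not constant on $[a,b]$, so (1) and (8) give $y'x_b-f(x_b)>y'x_a-f(x_a)$. Letting $b\downarrow a$ shows that $x(w)$ is not a local maximum.

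By (6) and (7), whenever $x(y)\in S(\bar x;\delta)$, it is therefore the only local maximum on $M\cap S(\bar x;\delta)$, and it is the global maximum on that set.

## 3. LOCAL FENCHEL DUALITY

Both duality theorems of Bertsekas (1978) come from adding two copies of (7). Consider the problem

$$\text{minimize } f_1(x)+f_2(x)\qquad\text{subject to } h_1(x)=0,\ h_2(x)=0,\tag{10}$$

where $f_i:R^n\to R$ and $h_i:R^n\to R^{m_i}$ with $m_i\ge0$. We make the following assumptions on a feasible point $\bar x$ and vectors $\bar\lambda_1,\bar\lambda_2$.

C1) For $i=1,2$, the pair $(\bar x,\bar\lambda_i)$ is regular for the functions $f_i$ and $h_i$.

C2) The vector $\bar y=\nabla f_1(\bar x)+\nabla h_1(\bar x)\bar\lambda_1$ also equals $-\nabla f_2(\bar x)-\nabla h_2(\bar x)\bar\lambda_2$.

The hypotheses of his Proposition 4 imply C1) and C2). So do those of his Proposition 3, with $m_2=0$. We do not require the columns of $\nabla h_1(\bar x)$ and $\nabla h_2(\bar x)$ to be jointly independent.

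Let $\phi_i$ be the $h_i$-local conjugate of $f_i$ at $(\bar x,\bar\lambda_i)$. By C2), $\phi_1$ and $\phi_2$ are defined on balls centered at $\bar y$ and $-\bar y$, respectively. Let $\varepsilon$ be the smaller of their radii, and let $\delta$ be the smaller of the two radii furnished by (6). For every feasible $x\in S(\bar x;\delta)$ and every $y\in S(\bar y;\varepsilon)$, relations (6) and (7) give

$$f_1(x)+\phi_1(y)\ge y'x,\qquad f_2(x)+\phi_2(-y)\ge-y'x.$$

Both are equalities at $(\bar x,\bar y)$. Adding them, we find that

$$[f_1(x)+f_2(x)]+[\phi_1(y)+\phi_2(-y)]\ge0,$$

with equality at $(\bar x,\bar y)$. Setting $y=\bar y$ shows that $\bar x$ minimizes the first bracket, and setting $x=\bar x$ shows that $\bar y$ minimizes the second. We have proved the following result.

**Proposition 2:** Let $\bar x$ be feasible for (10), and let C1) and C2) hold. Then for some $\delta>0$ and $\varepsilon>0$,

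$$\min_{\substack{h_1(x)=0,\ h_2(x)=0\\ x\in S(\bar x;\delta)}}\{f_1(x)+f_2(x)\}=-\min_{y\in S(\bar y;\varepsilon)}\{\phi_1(y)+\phi_2(-y)\},$$

and the two minima are attained at $\bar x$ and $\bar y$, respectively.

## REFERENCES

Benko, M., and R. T. Rockafellar (2026). Variational Sufficiency and Solution Stability in Optimization. arXiv:2602.18796.

Bertsekas, D. P. (1978). Local Convex Conjugacy and Fenchel Duality. *Preprints of the Seventh Triennial World Congress of IFAC*, Helsinki, Vol. 2, pp. 1079–1084.

Bertsekas, D. P. (1979). Convexification Procedures and Decomposition Methods for Nonconvex Optimization Problems. *J. Optimization Theory and Applications*, Vol. 29, pp. 169–197.

Debreu, G. (1952). Definite and Semidefinite Quadratic Forms. *Econometrica*, Vol. 20, pp. 295–300.

Drusvyatskiy, D., and A. S. Lewis (2013). Tilt Stability, Uniform Quadratic Growth, and Strong Metric Regularity of the Subdifferential. *SIAM J. on Optimization*, Vol. 23, pp. 256–267.

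Ekeland, I. (1977). Legendre Duality in Nonconvex Optimization and Calculus of Variations. *SIAM J. on Control and Optimization*, Vol. 15, pp. 905–934.

Fiacco, A. V. (1976). Sensitivity Analysis for Nonlinear Programming Using Penalty Methods. *Mathematical Programming*, Vol. 10, pp. 287–311.

Finsler, P. (1937). Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Commentarii Mathematici Helvetici*, Vol. 9, pp. 188–192.

Mordukhovich, B. S., and R. T. Rockafellar (2012). Second-Order Subdifferential Calculus with Applications to Tilt Stability in Optimization. *SIAM J. on Optimization*, Vol. 22, pp. 953–986.

Poliquin, R. A., and R. T. Rockafellar (1998). Tilt Stability of a Local Minimum. *SIAM J. on Optimization*, Vol. 8, pp. 287–299.

Rochet, J.-C. (1987). A Necessary and Sufficient Condition for Rationalizability in a Quasi-linear Context. *J. of Mathematical Economics*, Vol. 16, pp. 191–200.

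Samuelson, P. A. (1947). *Foundations of Economic Analysis*. Harvard Univ. Press, Cambridge, Mass.
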